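# Randomness Alignment without Injectivity: A Tight Soundness Theorem for LightDP with Real-Valued Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The LightDP type system proves differential privacy by aligning the noise of two executions, and its soundness theorem assumes that the alignment is injective. Later alignment-based methods keep this assumption or replace it with another restriction on the map. We determine what a LightDP typing of cost $\epsilon$ proves without such a restriction, when the noise is real-valued Laplace noise.

If the precondition constrains only the difference between two inputs, the typing proves $\epsilon$-differential privacy, even if the alignment collapses intervals to points. For an arbitrary precondition, the privacy loss between two adjacent inputs is at most $\epsilon+k\ln\frac{R}{R-1}$. Here $k$ bounds the number of samples whose alignment may contract volume, and $R$ is the number of times the input change can be repeated within the precondition. This bound is tight, and injectivity does not improve it.

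We also strengthen the conclusion. Suppose that the precondition is symmetric and constrains only differences, that the program terminates almost surely, and that its equality tests compare values of equal distance. Then the same typing gives the entire $(\epsilon',\delta)$ curve of the Laplace mechanism, which is optimal.

## 1 Introduction

Differential privacy [8] is a standard guarantee for computations on sensitive data, but its proofs are easy to get wrong. Several published variants of the Sparse Vector method, for instance, are not private [12]. Randomness alignment is a widely used way to make such proofs checkable. One shows how to change the noise of an execution so that an adjacent input produces the same result, and one pays for the size of the change.

Zhang and Kifer [16] turned this idea into the type system LightDP. Their main theorem states that a well-typed program of cost at most $\epsilon$ is $\epsilon$-differentially private, provided that the alignment is injective. Later work treats this proviso in two ways. ShadowDP [15] and CheckDP [14] require injectivity at each sampling command. The alignment lemma of Ding et al. [6] instead requires a countable family of acyclic maps, which preserve volume. In both cases the restriction is needed because the proof uses the alignment as a change of variables. In both cases the conclusion is pure differential privacy.

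In this paper, we prove soundness by a different argument. The typing rules make the set of executions with a given behavior essentially convex. An alignment that can be applied repeatedly shows that this set extends far in one direction, and a convex set that extends far cannot narrow quickly. The alignment itself may lose any amount of volume.

All our results concern the Laplace distribution on the real line. We make the following contributions:

1. A soundness theorem for arbitrary well-typed alignments and arbitrary preconditions, with privacy loss at most $\epsilon+k\ln\frac{R}{R-1}$ (Theorem 1). The case $k=0$ is the usual change-of-variables theorem.
2. The removal of the injectivity hypothesis, at no cost, whenever the precondition constrains only differences (Corollary 1). All the Laplace examples in [16] have such preconditions.
3. A stronger conclusion from the same typing: $(\epsilon',1-e^{(\epsilon'-\epsilon)/2})$-differential privacy for every $\epsilon'\in[0,\epsilon]$ (Theorem 2). This needs a symmetric precondition on differences, almost sure termination, and equality tests only between values of equal distance.
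4. Matching lower bounds for both theorems (Section 5). They also show that, on the real line, injectivity alone gives no privacy under general preconditions.

## 2 Preliminaries and Illustrating Example

### 2.1 Differential Privacy

We fix the public parameters of a program and collect its private inputs in a real vector $q$. The program defines a sub-probability measure $P_q$ on outputs. A *precondition* is a predicate $\Psi(q,\hat q)$, which declares $q$ adjacent to $q+\hat q$. The program is $(\epsilon,\delta)$-differentially private if

$$P_q(E)\le e^{\epsilon}P_{q+\hat q}(E)+\delta$$

for every Borel set $E$ whenever $\Psi(q,\hat q)$ holds. It is $\epsilon$-differentially private if this holds with $\delta=0$.

We call $\Psi$ *translation invariant* if it does not depend on $q$. Such a precondition is *symmetric* if it is preserved by $\hat q\mapsto-\hat q$. The usual sensitivity assumption $\forall i.\ |\hat q[i]|\le1$ has both properties.

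### 2.2 The Sparse Vector Method

The following program reports which queries exceed a threshold $T$, and stops after $N$ positive answers.

```
η1 := Lap(2/ε);  t := T + η1;  c := 0;  i := 0;
while (c < N ? i < size : false)
  η2 := Lap(4N/ε);
  if (q[i] + η2 ≥ t) then out := true::out;  c := c + 1;
                     else out := false::out;
  i := i + 1;
return out
```

Assume $|\hat q[i]|\le1$ for all $i$. The alignment in [16] adds $1$ to $\eta_1$, and adds $2$ to $\eta_2$ when the test succeeds. It costs $\epsilon/2+N\cdot 2\epsilon/(4N)=\epsilon$.

A natural alternative moves $\eta_2$ only as far as is needed to preserve the test:

$$d=\begin{cases}\max\{0,\ t+1-q[i]-\hat q[i]-\eta_2\}&\text{if }q[i]+\eta_2\ge t,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

This annotation type-checks. Since $0\le d\le2$, its cost is at most $\epsilon$. However, it sends an interval of positive probability to a single point, so it cannot serve as a change of variables.

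### 2.3 Our Approach

Consider a program with one sample, run on the inputs $q+s\hat q$ for real $s$. The samples that give a fixed sequence of outcomes to its inequality tests form an interval. Where this interval is nonempty, its length is a concave function of $s$.

If the alignment can be applied $R$ times, the interval is still nonempty at $s=R$. By concavity, it loses at most a fraction $1/R$ of its length between $s=0$ and $s=1$. If the alignment can be applied forever, the interval loses nothing.

The general proof must also handle the Laplace weights, many interacting samples, and real-valued outputs. To charge only for samples whose alignment may contract, we use a variant of the Prékopa–Leindler inequality in which some integrals are replaced by suprema.

## 3 The Language

We recall the parts of LightDP [16] that the proofs use.

### 3.1 Syntax and Semantics

$$\begin{aligned}
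e&::= r\mid \mathsf{true}\mid\mathsf{false}\mid x\mid\eta\mid e\oplus e\mid e\otimes e\mid e\odot e\mid\neg e\mid e::e\mid e[e]\mid e\,?\,e:e\\
c&::=\mathsf{skip}\mid x:=e\mid\eta:=\mathsf{Lap}\ r\mid c;c\mid\mathsf{if}\ e\ \mathsf{then}\ c\ \mathsf{else}\ c\mid\mathsf{while}\ e\ \mathsf{do}\ c
\end{aligned}$$

Here $\oplus\in\{+,-\}$ and $\odot\in\{<,>,=,\le,\ge\}$. The operator $\otimes$ is multiplication, division, or any other Borel operation. A program has the form $c;\mathsf{return}\ e$. Inputs are read-only, lists start empty, and other variables are assigned before they are read. An undefined operation counts as nontermination.

The command $\eta:=\mathsf{Lap}\ r$ draws a fresh real number with density $e^{-|t|/r}/(2r)$, where $r>0$ is fixed by the public parameters. A terminating *run* on input $q$ is specified by the finite vector $x$ of its samples.

### 3.2 Typing Rules and Target Language

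Each numeric type carries a *distance* $d$, an expression giving the second run's value minus the first run's value. The rules are as follows.

- Constants and public parameters have distance $0$, and the private inputs have distance $\hat q$. Any other variable has either a declared distance or a star type. For a star type, an auxiliary variable stores the distance and is updated at each assignment.
- The expression $e_1\oplus e_2$ has distance $d_1\oplus d_2$.
- The operands and result of $\otimes$, all list indices, and all returned numbers have distance $0$.
- A comparison must satisfy $\Psi\Rightarrow\big(e_1\odot e_2\Leftrightarrow(e_1+d_1)\odot(e_2+d_2)\big)$.
- Assignments to variables with declared distances, list construction, and the two arms of a selection require matching types.
- A sample $\eta$ may have any distance $d$, which may mention $\eta$ itself.

As in [16], no variable occurring in a declared distance is reassigned between the definition of the corresponding value and its use.

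The typing produces a nonprobabilistic target program. This program starts with $\mathbf v_\epsilon=0$ and replaces each $\eta:=\mathsf{Lap}\ r$ by

$$\mathsf{havoc}\ \eta;\quad \mathbf v_\epsilon:=\mathbf v_\epsilon+|d|/r .$$

**Definition 1 (Certificate).** A *certificate of cost $\epsilon$* is a typing such that every terminating execution of the target program, started from inputs satisfying $\Psi$, ends with $\mathbf v_\epsilon\le\epsilon$.

The privacy theorem of [16] assumes a certificate and, in addition, injectivity. From now on we fix a program and assume only a certificate of cost $\epsilon$.

## 4 Soundness

We first define the two quantities in the bound. At a sampling command, in a reachable memory of the target program, the *sample map* sends $t$ to $t+d$, where $d$ is evaluated with $\eta=t$.

**Definition 2 (Checked commands).** A Borel map $S:\mathbb R\to\mathbb R$ is *non-contracting* if $\mathrm{Leb}(S^{-1}B)\le\mathrm{Leb}(B)$ for all Borel sets $B$. We may designate a sampling command as *checked* if all its sample maps are non-contracting. The remaining commands are *unchecked*.

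A sample map is non-contracting if $d$ does not mention $\eta$. It is also non-contracting if it is injective and $d$ takes countably many values, since it then translates countably many pieces onto disjoint sets. Non-contracting maps are closed under composition, and they satisfy $\int g\circ S\le\int g$ for Borel $g\ge0$. It is always permissible to leave every command unchecked.

**Definition 3 (Reach).** If $\Psi(q,\hat q)$ holds, the *reach* of $(q,\hat q)$ is the largest $R\in\{1,2,\dots,\infty\}$ such that $\Psi(q+j\hat q,\hat q)$ holds for all integers $0\le j<R$.

Next, we record what the type system forces two aligned runs to share.

**Definition 4 (Path and transcript).** The *path* of a terminating run lists the outcomes of its comparisons and the values of its list indices. Its *transcript* consists of the path together with the following *recorded numbers*:

- the operands of each $\otimes$;
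- the difference of the operands of each equality test whose operands have equal distance;
- the numbers returned.

There are countably many paths. A path $\pi$ determines the commands executed, the number $n$ of samples, their scales $r_1,\dots,r_n$, and the number $k_\pi$ of samples drawn by unchecked commands. A transcript determines the output. We write $P_q(E;\pi)$ for the probability of following $\pi$ and returning a value in $E$.

**Lemma 1 (Replay).** Suppose $\Psi(q,\hat q)$, and let $x$ be a terminating run on $q$. Let $y_i$ be the image of $x_i$ under the sample map at the $i$-th draw of this run. Then $y$ is a terminating run on $q+\hat q$ with the same transcript, and $\sum_i|y_i-x_i|/r_i\le\epsilon$. Moreover, $y_i$ depends only on $x_1,\dots,x_i$ and on $(q,\hat q)$.

*Proof.* Execute the two runs together. We claim that every evaluated number differs between them by its distance, and that every evaluated Boolean is the same in both.

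We use induction on evaluation. The claim holds for inputs and fresh samples by construction, and for $\oplus$ by linearity. For $\otimes$ and indexing, the operands and indices agree. For comparisons, it is the side condition of the rule. Assignments, lists and selections preserve it, because types match, auxiliary distances are updated, and declared distances do not change before use.

The runs therefore take the same branches and have the same transcript. The sum is the final value of $\mathbf v_\epsilon$. The last statement holds because $d$ is evaluated at the time of the draw. ∎

This is the lock-step invariant of [16], and it does not use injectivity. The next lemma describes all runs with a given transcript.

**Lemma 2 (Convexity).** For each path $\pi$ there are matrices $A,B$ with the following properties.

1. For each transcript $\omega$ with path $\pi$, the pairs $(q,x)$ producing $\omega$ form a set $K_\omega\setminus Z_\omega$. Here $K_\omega$ is a convex subset of an affine space $\{Ax+Bq=c_\omega\}$, and $Z_\omega$ is a finite union of zero sets of affine functions.
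2. If all equality tests compare operands of equal distance, we may take $Z_\omega=\emptyset$.
3. Two runs $x,\tilde x$ on the same input, both with path $\pi$, have the same transcript if and only if $Ax=A\tilde x$.

*Proof.* Execute the program symbolically along $\pi$. Every number has the form $a\cdot x+b\cdot q+c$, where $a,b$ are determined by $\pi$, and $c$ is determined by $\pi$ and the numbers recorded earlier. Indeed, $\oplus$ preserves this form, and the result of $\otimes$ has $a=b=0$ because its operands are recorded.

Each recorded number gives one row of $Ax+Bq=c_\omega$. Each inequality test gives an open or closed linear inequality, and each successful equality test gives a linear equation. These constraints define $K_\omega$. A failed equality test removes the zero set of an affine function. If its difference is recorded, the corresponding row already forces the failure. Conversely, by induction along the run, any pair satisfying all these conditions produces $\omega$. This proves (1) and (2).

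For (3), equal transcripts give $Ax=A\tilde x$ by (1). If $Ax=A\tilde x$, the recorded numbers agree one after another, since each constant $c$ depends only on earlier ones. ∎

We now state the analytic tool. Call $F:\mathbb R^m\to[0,\infty)$ *regular* if it is log-concave and $F(u)\le Ce^{-\|u\|_1/C}$ for some $C>0$. Suppose that some of the coordinates are *marked*. Set $M_mF=F$ and

$$M_{i-1}F(u)=\begin{cases}\sup_s M_iF(u,s)&\text{if }i\text{ is marked},\\ \int M_iF(u,s)\,ds&\text{otherwise},\end{cases}\qquad u\in\mathbb R^{i-1}.$$

We write $MF$ for the number $M_0F$.

**Lemma 3 (Mixed Prékopa–Leindler inequality).** Let $0<\lambda<1$, and let $F,G,H$ be regular functions satisfying

$$H((1-\lambda)u+\lambda v)\ge F(u)^{1-\lambda}G(v)^{\lambda}\quad\text{for all }u,v.$$

If $k$ coordinates are marked and $\int F>0$, then $MF>0$ and

$$\int H\ \ge\ (1-\lambda)^k\left(\frac{MG}{MF}\right)^{\lambda}\int F .$$

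With no marks, this is the Prékopa–Leindler inequality. We will mark the unchecked samples. An arbitrary sample map gives no comparison between two integrals, but it does give one between two suprema. This leads to the central lemma.

**Lemma 4 (Path-wise soundness).** Let $R$ be a positive integer not exceeding the reach of $(q,\hat q)$, and let $\pi$ be a path. Let $0<h\le R$, with $h<R$ unless $k_\pi=0$. Suppose that every transcript with path $\pi$ that occurs on $q$ also occurs on $q+h\hat q$. Then, for every Borel set $E$,

$$P_q(E;\pi)\le e^{h\epsilon}\,(1-h/R)^{-k_\pi}\,P_{q+h\hat q}(E;\pi),$$

where $0^0=1$.

A transcript *occurs* if at least one run produces it. Lemmas 3 and 4 are proved in the appendix.

**Theorem 1 (Soundness).** Consider a program with a certificate of cost $\epsilon$, in which each terminating run draws at most $k\le\infty$ samples at unchecked commands. If $(q,\hat q)$ satisfies $\Psi$ and has reach $R$, then for every Borel set $E$:

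1. if $k=0$ or $R=\infty$, then $P_q(E)\le e^\epsilon P_{q+\hat q}(E)$;
2. if $k<\infty$ and $2\le R<\infty$, then

$$P_q(E)\le e^{\epsilon}\left(\frac R{R-1}\right)^{k}P_{q+\hat q}(E).$$

*Proof.* By Lemma 1, the hypothesis on transcripts in Lemma 4 holds with $h=1$. For finite $R$, apply Lemma 4 and sum over the paths that occur on $q$.

For $R=\infty$, fix a path $\pi$ and apply Lemma 4 with each integer $R'\ge2$. Since $k_\pi$ is finite, letting $R'\to\infty$ gives $P_q(E;\pi)\le e^\epsilon P_{q+\hat q}(E;\pi)$. Now sum over paths. ∎

Under a translation-invariant precondition, every adjacent pair has infinite reach. We obtain the privacy theorem of LightDP without its hypothesis on the alignment.

**Corollary 1 (Privacy without injectivity).** A program with a translation-invariant precondition and a certificate of cost $\epsilon$ is $\epsilon$-differentially private.

No bound on the number of samples and no termination assumption are needed here.

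Lemma 4 also applies with $h<1$. It then bounds the loss of a fractional step by the same fraction of $\epsilon$, although the certificate need not say anything about such steps. This gives a stronger conclusion.

**Theorem 2 (Laplace privacy curve).** Consider a program with a certificate of cost $\epsilon>0$ and a symmetric, translation-invariant precondition. Suppose that it terminates almost surely on every input, and that its equality tests compare operands of equal distance. Then it is

$$\left(\epsilon',\ 1-e^{(\epsilon'-\epsilon)/2}\right)\text{-differentially private for every }\epsilon'\in[0,\epsilon].$$

*Proof.* The case $\epsilon'=\epsilon$ is Corollary 1. Otherwise, fix an adjacent pair and put $s=(\epsilon-\epsilon')/(2\epsilon)\in(0,\tfrac12]$ and $p=q+s\hat q$. Both $(p,\hat q)$ and $(p,-\hat q)$ have infinite reach.

By Lemma 1, a transcript that occurs on $p$ also occurs on $p+\hat q$ and on $p-\hat q$. By Lemma 2(1) and (2), it occurs on every input between them. We may therefore apply Lemma 4 to $(p,\hat q)$ with $h=1-s$, and to $(p,-\hat q)$ with $h=s$. Letting $R\to\infty$ for each path and then summing gives

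$$P_p\le e^{(1-s)\epsilon}P_{q+\hat q},\qquad P_p\le e^{s\epsilon}P_q .$$

Almost sure termination now yields

$$1=P_p(E)+P_p(E^c)\le e^{(1-s)\epsilon}P_{q+\hat q}(E)+e^{s\epsilon}\big(1-P_q(E)\big).$$

Hence $P_q(E)\le e^{(1-2s)\epsilon}P_{q+\hat q}(E)+1-e^{-s\epsilon}$, which is the claim. ∎

## 5 Tightness

**Theorem 3 (Tightness).** For every $\epsilon>0$ and integer $k\ge1$, there is a program with $k$ samples and a certificate of cost $\epsilon$ with the following properties. All its sample maps are increasing bijections, and for every integer $R\ge1$,

$$\sup_{(q,\hat q)\text{ of reach }R}\ \frac{P_q(\mathsf{true})}{P_{q+\hat q}(\mathsf{true})}=e^\epsilon\left(\frac R{R-1}\right)^k .$$

For $R=1$, the right side is $\infty$.

*Proof.* The private inputs are the endpoints $l_i,u_i$ of $k$ windows. The program sets `ok := true`, executes the following for $i=1,\dots,k$, and returns `ok`.

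```
η_i := Lap 1;
ok := (η_i ≥ l_i) ? ((η_i ≤ u_i) ? ok : false) : false;
```

The precondition requires $l_i<u_i$ and $l_i+\hat l_i<u_i+\hat u_i$ for all $i$, together with $\sum_i\max(|\hat l_i|,|\hat u_i|)\le\epsilon$. Give $\eta_i$ the distance

$$d_i=\begin{cases}\hat l_i&\text{if }\eta_i<l_i,\\ \hat l_i+(\hat u_i-\hat l_i)\dfrac{\eta_i-l_i}{u_i-l_i}&\text{if }l_i\le\eta_i\le u_i,\\ \hat u_i&\text{if }\eta_i>u_i.\end{cases}\tag{2}$$

The sample map is an increasing bijection that takes the old endpoints to the new ones, so both comparisons type-check. Since $|d_i|\le\max(|\hat l_i|,|\hat u_i|)$, the cost is at most $\epsilon$. Theorem 1 gives the upper bound for $R\ge2$.

For the lower bound, fix $\gamma\in(0,1)$ and a small $\kappa>0$. Take $l_i=0$ and $u_i=\kappa(R+\gamma)$. Take $\hat l_1=\epsilon-k\kappa$, $\hat l_i=0$ for $i>1$, and $\hat u_i=\hat l_i-\kappa$ for all $i$. This pair satisfies the precondition. Each step shortens every window by $\kappa$, so the reach is exactly $R$.

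As $\kappa\to0$, the probability of each window is asymptotic to its length times the density at its left endpoint. The ratio therefore tends to

$$e^\epsilon\left(\frac{R+\gamma}{R-1+\gamma}\right)^k .$$

Let $\gamma\to0$. ∎

**Injectivity on the real line.** The program in Theorem 3 has an injective alignment, yet it is not $\epsilon'$-differentially private for any finite $\epsilon'$. The formal development in [16] assumes a countable sample space, and the example shows that its statement does not carry over to the real line for arbitrary preconditions. The case $k=0$ of Theorem 1 is the version that does. In the other direction, we make no claim that injectivity can be dropped for discrete noise.

**Theorem 2 is optimal.** The program that returns $q+\eta$, with $\eta:=\mathsf{Lap}\ 1$ and precondition $|\hat q|\le\epsilon$, satisfies its hypotheses. Take $q=0$, $\hat q=\epsilon$, and $E=(-\infty,a]$ with $a=(\epsilon-\epsilon')/2$. Then

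$$P_0(E)-e^{\epsilon'}P_\epsilon(E)=1-\tfrac12e^{-a}-\tfrac12e^{\epsilon'+a-\epsilon}=1-e^{-a}.$$

**Aligning outputs alone is not enough.** Fix $0<a<1$ and draw $\eta:=\mathsf{Lap}\ 1$. Return true if $\eta\in[0,a]$, or if $\eta\in[0,1]$ and $q>0$. Any output can be reproduced on any other input by moving $\eta$ by at most $1$. Nevertheless, the probabilities of true differ by the factor $(1-e^{-1})/(1-e^{-a})$, which is unbounded as $a\to0$. Corollary 1 thus depends on the typing preserving every comparison.

## 6 Case Studies

### 6.1 Sparse Vector and Smart Summation

By Corollary 1, the collapsing annotation (1) is a valid privacy proof for the Sparse Vector method. More generally, an inference engine working under a translation-invariant precondition may return any solution of the typing constraints whose cost is bounded, with no further test on the resulting maps.

Theorem 2 applies, with the annotations given in [16], to the Sparse Vector method and its numerical variant on finite query lists. It also applies to smart summation, whose cost is $2\epsilon$.

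To measure the gain, put $w=e^{(\epsilon'-\epsilon)/2}$. The best $\delta$ implied by $\epsilon$-differential privacy alone is $(1-w^2)/(1+e^{-\epsilon})$, attained by randomized response [11]. Theorem 2 gives $1-w$, which is strictly smaller for every $\epsilon'\in[0,\epsilon)$.

At $\epsilon'=0$, Theorem 2 says that the two error probabilities of any test between adjacent inputs sum to at least $e^{-\epsilon/2}$. Pure privacy guarantees only $2/(1+e^\epsilon)$. For $\epsilon=4$, these bounds are about $0.135$ and $0.036$.

### 6.2 Sparse Vector with Private Windows

Extend the Sparse Vector method as follows. After each positive answer, it draws $\eta_3:=\mathsf{Lap}\ r$ and reports whether $\eta_3$ lies in a private window $[l[i],u[i]]$. The precondition bounds every input difference by $1$ and requires all windows to have positive length in both inputs.

No non-contracting alignment of $\eta_3$ type-checks, since it would have to map a window into a shorter one. We use (2) for $\eta_3$ and the annotations of [16] for $\eta_1$ and $\eta_2$. The cost is $\epsilon+N/r$. Only $\eta_3$ is unchecked, so $k=N$.

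If all windows are longer than $2R$, for an integer $R\ge2$, the reach is at least $R$. On such inputs, Theorem 1 bounds the privacy loss by

$$\epsilon+\frac Nr+N\ln\frac R{R-1},$$

regardless of the number of queries.

## 7 Related Work

**Type systems based on alignment.** The language, the typing rules and the invariant in Lemma 1 are due to Zhang and Kifer [16]. ShadowDP [15] adds a shadow execution, and CheckDP [14] synthesizes alignments and counterexamples. Both require injectivity and conclude pure privacy. They also verify programs such as Noisy Max, whose related executions take different branches. Our theorems do not cover that extension.

**Alignment lemmas and couplings.** Ding et al. [6, Lemma 1] allow the alignment to depend on the output, and use acyclicity to control the change of variables. Coupling proofs [1, 4] shift Laplace samples, and Barthe et al. [3] add a dedicated coupling between intervals of different lengths. These methods apply beyond LightDP, but each step must itself relate the two noise distributions. To our knowledge, no earlier soundness theorem accepts a collapsing map such as (1), or quantifies the price of doing so.

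**Privacy curves.** The Laplace curve is known to arise from group privacy over many small steps; see Dong, Roth and Su [7] and Awan and Dong [2]. The last step of Theorem 2 is a form of that observation. Our addition is that a certificate for whole steps already implies the required bounds for fractional steps.

**Convex geometry.** The proof of Lemma 3 adapts the classical transport proof of the Prékopa–Leindler inequality, surveyed by Gardner [9]. Refinements involving maximal sections go back to Bonnesen and to Dancs and Uhrin [5]. Chaining adjacent inputs and comparing volumes is also the basis of the lower bounds of Hardt and Talwar [10].

## 8 Conclusions and Future Work

With real-valued Laplace noise, a LightDP certificate needs no injectivity check when adjacency depends only on input differences. For other preconditions, the worst-case price of $k$ unchecked samples at reach $R$ is exactly $k\ln\frac R{R-1}$. Under the hypotheses of Theorem 2, the certificate also gives the privacy curve of a single Laplace mechanism.

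Two extensions remain open. The first is shadow execution, where the last example of Section 5 shows that some substitute for convexity is necessary. The second is discrete noise, where the number of lattice points in a moving convex set can fluctuate even when its volume does not.

## Appendix: Soundness Proof

We use Prékopa's theorem [13]: integrating a log-concave function over some of its variables gives a log-concave function of the others. Taking a supremum over some variables also preserves log-concavity, directly from the definition. Thus, if $F$ is regular, every $M_iF$ is finite and log-concave. A finite log-concave function of one variable is continuous on the interior of the interval where it is positive.

### Proof of Lemma 3

Let $I_iF$ be the integral of $F$ over its last $m-i$ coordinates, and let $k_i$ be the number of marked coordinates greater than $i$. We prove the following for all $u,v\in\mathbb R^i$, by downward induction on $i$:

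(a) if $M_iF(u)=0$, then $I_iF(u)=0$;

(b) $M_iF(u)^\lambda\; I_iH((1-\lambda)u+\lambda v)\ \ge\ (1-\lambda)^{k_i}\,M_iG(v)^\lambda\; I_iF(u)$.

For $i=m$, (a) is trivial and (b) is the hypothesis multiplied by $F(u)^\lambda$. For $i=0$, the two statements give the lemma.

Assume both for $i$, and fix $u,v\in\mathbb R^{i-1}$. Define

$$a(s)=M_iF(u,s),\qquad b(t)=M_iG(v,t),$$
$$g(s)=(1-\lambda)^{k_i}I_iF(u,s),\qquad \varphi(z)=I_iH((1-\lambda)u+\lambda v,\,z).$$

By induction, $g$ vanishes wherever $a$ does, and

$$a(s)^\lambda\,\varphi((1-\lambda)s+\lambda t)\ge b(t)^\lambda g(s)\quad\text{for all }s,t.\tag{3}$$

Put $\alpha=M_{i-1}F(u)$ and $\beta=M_{i-1}G(v)$. If $\alpha=0$, then $a$ and $g$ vanish almost everywhere, which gives both (a) and (b). If $\beta=0$, (b) is trivial. So assume $\alpha,\beta>0$.

*Case 1: $i$ is marked.* Then $a\le\alpha$. Integrating (3) over $s$, with $t$ fixed, gives

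$$\frac{\alpha^\lambda}{1-\lambda}\int\varphi\ \ge\ b(t)^\lambda\int g .$$

Taking the supremum over $t$ gives (b), since $k_{i-1}=k_i+1$.

*Case 2: $i$ is unmarked.* Then $a/\alpha$ and $b/\beta$ are probability densities. They are positive and continuous on the interiors $J$ and $J'$ of their supports. Matching their distribution functions gives an increasing $C^1$ bijection $\tau:J\to J'$ with

$$b(\tau(s))\,\tau'(s)=(\beta/\alpha)\,a(s).$$

Let $z(s)=(1-\lambda)s+\lambda\tau(s)$. The weighted arithmetic–geometric mean inequality gives $z'\ge(\tau')^\lambda$. By (3),

$$\int\varphi\ \ge\int_J\varphi(z(s))z'(s)\,ds\ \ge\int_J g(s)\left(\frac{b(\tau(s))\tau'(s)}{a(s)}\right)^{\lambda}ds=\left(\frac\beta\alpha\right)^\lambda\int g .$$

The last equality uses that $g$ vanishes almost everywhere outside $J$. This is (b), since $k_{i-1}=k_i$. ∎

### Proof of Lemma 4

Put $\lambda=h/R$. Let $f$ be the product Laplace density on $\mathbb R^n$ determined by $\pi$. Let $X$ and $X'$ be the Borel sets of runs with path $\pi$ and output in $E$, on the inputs $q$ and $q+h\hat q$ respectively. We must compare $\int_Xf$ with $\int_{X'}f$, and we may assume $X\ne\emptyset$.

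Applying Lemma 1 successively at $q,\ q+\hat q,\ \dots,\ q+(R-1)\hat q$ sends each $x\in X$ to a run $y(x)$ on $q+R\hat q$ with the same transcript. By the triangle inequality,

$$f(y(x))\ge e^{-R\epsilon}f(x).\tag{4}$$

**Step 1: coordinates for a transcript.** Take $A,B$ from Lemma 2, and let $L=\ker A$. Call an index *free* if it is the position of the first nonzero entry of some vector in $L$.

A vector in $L$ that vanishes at all free indices up to $j$ must vanish at all indices up to $j$. Also, the vectors witnessing the free indices form a triangular system. Hence the free coordinates give an affine bijection from any coset of $L$ onto $\mathbb R^m$, where $m=\dim L$. On that coset, $x_1,\dots,x_j$ are determined by the free coordinates of index at most $j$. We integrate over cosets using these coordinates. If $m=0$, the integral is evaluation at a point.

Choose one $x^*\in X$ and put $\Delta=y(x^*)-x^*$, so that $A\Delta=-RB\hat q$. Let $\Lambda$ be a coset of $L$ that meets $X$. By Lemma 2(3), $X\cap\Lambda$ is the set of runs on $q$ with one transcript $\omega$. Every run with transcript $\omega$ on $q+tR\hat q$ lies in $\Lambda+t\Delta$.

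Let $x_t(u)$ be the point of $\Lambda+t\Delta$ with free coordinates $u$. It is affine in $(t,u)$, so

$$F_t(u)=f(x_t(u))\cdot\mathbf 1\big[(q+tR\hat q,\ x_t(u))\in K_\omega\big]$$

is jointly log-concave. Each $F_t$ is regular.

The transcript $\omega$ occurs at $t=0$ and, by hypothesis, at $t=\lambda$. So none of the affine functions defining $Z_\omega$ vanishes identically on either of these two cosets, and their zero sets there are null. It follows that

$$\int_{X\cap\Lambda}f=\int F_0,\qquad\int_{X'\cap(\Lambda+\lambda\Delta)}f=\int F_\lambda.\tag{5}$$

Assume for now that $\int F_0>0$. Let $O$ be the interior of the convex set $\{F_0>0\}$, and put

$$F=F_0\mathbf 1_O,\qquad G=F_1,\qquad H=F_\lambda.$$

The boundary of a convex set is null, so $\int F=\int F_0$. For $\lambda<1$, these functions satisfy the hypotheses of Lemma 3. Mark the free coordinates drawn by unchecked commands. There are at most $k_\pi$ of them.

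**Step 2: $MG\ge e^{-R\epsilon}MF$.** Let $D\subseteq O$ be the set of $u$ for which $x_0(u)$ produces $\omega$. It is $O$ with finitely many hyperplanes removed, so it is nonempty. For $u\in D$, let $U(u)$ be the free coordinates of $y(x_0(u))$.

By Lemma 1 and Step 1, $U_i$ depends only on $u_1,\dots,u_i$, so $U$ also acts on prefixes of points of $D$. Fixing $u_1,\dots,u_{i-1}$ fixes all samples drawn before the $i$-th free one, in each of the $R$ replays. As a function of $u_i$, the coordinate $U_i$ is then the restriction of a composition of $R$ sample maps of one command. If $i$ is unmarked, this composition is non-contracting.

We show by downward induction on $i$ that

$$M_iG(U(u))\ge e^{-R\epsilon}M_iF(u)\tag{6}$$

for every prefix $u\in\mathbb R^i$ of a point of $D$. For $i=m$, this is (4).

For the inductive step, fix such a prefix $u\in\mathbb R^{i-1}$. Put $a(s)=M_iF(u,s)$ and $b(t)=M_iG(U(u),t)$. Let $J$ be the open interval of those $s$ for which $(u,s)$ is a prefix of a point of $O$. The function $a$ is positive and continuous on $J$, and zero elsewhere.

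No removed hyperplane contains all extensions of $u$. Each therefore contains all extensions of $(u,s)$ for at most one value of $s$. Since $O$ is open, $(u,s)$ is a prefix of a point of $D$ for all but finitely many $s\in J$. For these $s$, the induction hypothesis gives

$$b(U_i(u,s))\ge e^{-R\epsilon}a(s).$$

If $i$ is marked, continuity of $a$ on $J$ gives $\sup b\ge e^{-R\epsilon}\sup a$. If $i$ is unmarked, non-contraction gives

$$\int b\ \ge\int_Jb(U_i(u,s))\,ds\ \ge\ e^{-R\epsilon}\int a .$$

In both cases (6) holds for $i-1$. The case $i=0$ is the claim of this step.

**Step 3: summing over transcripts.** If $\lambda<1$, Lemma 3 and Step 2 give

$$\int F_\lambda\ge(1-\lambda)^{k_\pi}e^{-\lambda R\epsilon}\int F_0 .$$

If $\lambda=1$, then $k_\pi=0$ and $M$ is the integral, so this inequality is Step 2 itself. It is trivial when $\int F_0=0$. By (5), and since $\lambda R=h$,

$$\int_{X\cap\Lambda}f\ \le\ e^{h\epsilon}(1-\lambda)^{-k_\pi}\int_{X'\cap(\Lambda+\lambda\Delta)}f .$$

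This also holds for cosets that miss $X$.

Finally, integrate over $\Lambda\in\mathbb R^n/L$. The vector $\Delta$ does not depend on $\Lambda$, so $\Lambda\mapsto\Lambda+\lambda\Delta$ preserves Lebesgue measure on the quotient. Fubini's theorem gives

$$\int_Xf\le e^{h\epsilon}(1-h/R)^{-k_\pi}\int_{X'}f,$$

which is the lemma. ∎
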